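# Paying Cut Sets Not to Block: Diffusion Auctions and the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction, a seller relies on buyers to invite their neighbours. In a well-connected network no single buyer can stop the sale from spreading, but a group can, and it may profit by doing so. We study truthful auctions in which no coalition of at most $t\ge2$ buyers, bidding truthfully and using side payments, gains in expectation by withholding invitations. We give such an auction whose expected deficit on every network is at most an $\varepsilon$ fraction of the second-highest bid. Its revenue and welfare are close to those of a Vickrey auction among all buyers, provided that each buyer is still likely to be reached when the others forward with a small probability $p$. We also prove a matching impossibility for unbounded valuations. For $p$ below a constant times $1/t$, the best fraction of the Vickrey revenue that can be guaranteed on such networks is $\Theta(\min\{1,\varepsilon/(tp)\})$. High vertex connectivity alone guarantees no positive fraction.

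## 1 Introduction

A seller who knows only a few buyers can enlarge her market by asking them to spread the word. Since buyers do not want more rivals, they must be given a reason to do so. The information diffusion mechanism (IDM) of Li et al. [9] rewards the cut-points between the seller and the winner.

Zhang, Zhao and Zhang [15] observed that well-connected networks have few cut-points. Their fair diffusion mechanism (FDM) also rewards buyers who can separate the winner from the seller *together*, namely the members of minimal cut sets. Their analysis excludes collaboration, however, and when the highest bidder has no cut-point, FDM pays no rewards at all. A cut set can then profit by using the very power for which it was to be rewarded. This leaves two questions. What must cut sets be paid so that they do not block the sale? How well connected must the network be for the seller to afford it?

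We answer both for coalitions of bounded size. Call a mechanism *$t$-block-proof* if no coalition of at most $t$ truthfully bidding buyers can raise its total expected utility by withholding invitations. Call a network *$(p,\delta)$-connected* if every buyer is reached with probability at least $1-\delta$ when the others forward independently with probability $p$.

- We propose the *random broker mechanism* (RBM), with parameters $\varepsilon\in(0,1]$ and $\eta\in(0,1)$. On every network it is individually rational, incentive compatible and $t$-block-proof, and its expected deficit is at most $\varepsilon$ times the second-highest bid. On $(p,\delta)$-connected networks with $p\le\varepsilon\eta/(7t)$, it obtains a $1-O(\eta+\delta)$ fraction of both the optimal welfare and the Vickrey revenue among all buyers. It needs no prior and no advance knowledge of the network.
- If valuations are unbounded and $t\ge 2$, no mechanism with these incentive and deficit properties guarantees more than an $\varepsilon/((t-1)p)$ fraction of that revenue on $(p,\delta)$-connected networks. For $p\le1/(112t)$ and $0<\delta\le1/16$, this is tight up to an absolute constant.

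Thus the relevant measure of being well connected is a percolation threshold. Against single buyers, two disjoint paths to everyone let IDM earn the full Vickrey revenue. Against pairs, no number of disjoint paths is enough.

Collusion is listed as an open direction in the survey of Guo and Hao [6]. The referral auction of Jeong and Lee [8] protects against a bidder colluding with those she refers, but it is not incentive compatible in bids. X. Zhang et al. [16] assume a known bound on valuations and give a variant of their auction that is collusion-proof under their own definition, at a cost in revenue. Chen et al. [2] handle false identities, and Gu et al. [5] reward non-cut-points through marginal contributions in a random order. To our knowledge, no earlier work relates resistance to blocking coalitions to percolation or gives a tight revenue bound for it.

We do not address bid rigging, for which strong impossibility results hold even without a network [3, 14]. Blocking is the additional threat that diffusion creates: it removes rivals who never hear of the sale and whose consent is not needed.

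Our mechanism borrows random roles from random sampling auctions [4]. Its budget analysis uses the Margulis–Russo formula [10, 13] and averages over the sampling probability, as in Owen's formula for the Shapley value [12]. The impossibility proof uses a recursion resembling the potential of Hart and Mas-Colell [7].

Section 2 gives the model. Section 3 defines RBM and compares it with IDM and FDM. Section 4 proves its properties, Section 5 proves the impossibility, and Section 6 concludes.

## 2 Preliminaries

A seller $s$ sells one item in a connected undirected network with a finite buyer set $N$. Her neighbours are $r_s\subseteq N$. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$, where $v_i\in[0,\infty)$ is her valuation and $r_i\subseteq N$ is her set of neighbouring buyers. Her action $a_i=(v_i',r_i')$ consists of a bid and a set $r_i'\subseteq r_i$ of invitees. The seller invites all of $r_s$.

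Given an action profile $a$, buyer $j$ is *reachable through* $B\subseteq N$ if some path of invitations from $s$ to $j$ has all its interior vertices in $B$. She is *informed* if she is reachable through $N$. A mechanism sees only $r_s$ and the actions of informed buyers. Uninformed buyers receive and pay nothing.

Mechanisms may be randomized. Let $\pi_i(a)$ be the probability that $i$ wins and $P_i(a)$ her expected payment. Her utility is $u_i(a)=v_i\pi_i(a)-P_i(a)$. The revenue is $\mathrm{Rev}=\sum_iP_i$ and the social welfare is $\mathrm{SW}=\sum_iv_i\pi_i$.

Let $v^{(1)}_D$ and $v^{(2)}_D$ be the highest and second-highest bids in a set $D$, taken to be zero when they do not exist. We omit $D$ when it is the set of informed buyers. Under truthful actions, $v^{(2)}$ is the Vickrey revenue among all buyers and $v^{(2)}_{r_s}$ is the Vickrey revenue without diffusion.

**Definition 1.** A mechanism is **individually rational** (IR) if $u_i(a)\ge0$ whenever $v_i'=v_i$. It is **incentive compatible** (IC) if $u_i(\theta_i,a_{-i})\ge u_i(a_i,a_{-i})$ for all $i$, $\theta_i$ and $a$.

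**Definition 2.** A mechanism is **$t$-block-proof** if, for all types, all $T\subseteq N$ with $|T|\le t$, all actions $a_{-T}$ and all $r_i'\subseteq r_i$ for $i\in T$,
$$\sum_{k\in T}u_k(\theta_T,a_{-T})\ \ge\ \sum_{k\in T}u_k\big((v_i,r_i')_{i\in T},a_{-T}\big).$$

The members of $T$ need not be adjacent, and some may withhold nothing. For example, $t=2$ covers a bidder who bribes an intermediary elsewhere in the network.

**Definition 3.** A mechanism has **deficit at most $\varepsilon$** if $\mathrm{Rev}(a)\ge-\varepsilon v^{(2)}$ for every network and every action profile $a$.

**Definition 4.** A network is **$(p,\delta)$-connected** if the following holds under full invitations. When $B$ contains each buyer independently with probability $p$, each buyer is reachable through $B$ with probability at least $1-\delta$.

For instance, if every buyer outside $r_s$ has $k$ internally disjoint paths from $s$, each with at most $L$ interior vertices, then the network is $(p,(1-p^L)^k)$-connected.

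We write $B-i$ for $B\setminus\{i\}$. If $B$ contains each element of a finite set independently with probability $x$, the Margulis–Russo formula states that for every real function $F$,
$$x\,\frac{d}{dx}\,\mathbb E F(B)=\mathbb E\sum_{i\in B}\big(F(B)-F(B-i)\big).\tag{1}$$
It follows from the chain rule, since $\mathbb EF(B)$ is multilinear in the individual inclusion probabilities.

## 3 Random Broker Mechanism

Fix an integer $t\ge2$ and parameters $\eta\in(0,1)$ and $\varepsilon\in(0,1]$. For $\sigma\in(0,\frac12]$, let
$$g(\sigma)=\frac{\varepsilon\,e^{\sigma-1/2}}{2\sigma},\qquad\text{so that}\qquad -g'(\sigma)=\frac{1-\sigma}{\sigma}\,g(\sigma).\tag{2}$$
The function $g$ decreases from $\infty$ to $\varepsilon$. Define $\sigma_0$ by $g(\sigma_0)=1+\varepsilon$. Then $-g'$ is a probability density on $[\sigma_0,\frac12]$, and
$$\sigma_0=\frac{\varepsilon e^{\sigma_0-1/2}}{2(1+\varepsilon)}\ge\frac{\varepsilon}{4\sqrt e}>\frac\varepsilon7.\tag{3}$$

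> **Random Broker Mechanism (RBM)**
>
> 1. After collecting the actions, draw $\sigma\in[\sigma_0,\frac12]$ with density $-g'$. Set $q=\sigma\eta/t$ and $\lambda=1/(1-\sigma)$.
> 2. Independently make each buyer a *bidder* with probability $1-\eta$, a *broker* with probability $q$, and *idle* with probability $\eta-q$. Let $B$ be the set of brokers.
> 3. For $B'\subseteq B$, let $S(B')$ be the set of bidders reachable through $B'$, and let $\rho(B')=v^{(2)}_{S(B')}$.
> 4. **Allocation policy.** The highest bidder in $S(B)$ wins, with ties broken in a fixed order. If $S(B)$ is empty, the item is unsold.
> 5. **Payment policy.** The winner pays $\rho(B)$. Each broker $i$ receives the reward $\lambda\big(\rho(B)-\rho(B-i)\big)$. All other payments are zero.

The roles of uninformed buyers have no effect and are drawn only for the analysis. Once the random draws are made, the outcome takes at most $|B|+1$ graph searches to compute.

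The intuition is as follows. An invitation harms existing bidders by at most the increase in the price, so a broker who receives this increase cannot profitably be bribed by them. Other brokers may also want her to withhold, since they may then become pivotal. Making brokers rare limits their gain, and the multiplier $\lambda$ covers it. Finally, for a fixed $q$ there may be very many pivotal brokers. By (1), this happens only where the expected price rises steeply in $q$, so randomizing $q$ keeps the total reward bounded.

As an example, let the seller's neighbours be $w$ and $b$, both adjacent to $j$, with $v_w=1$, $v_b=0$ and $v_j=2$. Fix $\sigma$. When $w$ is a bidder, she gets the item for free unless $b$ is a broker and $j$ is a bidder. In that event $j$ wins at price 1 and $b$ receives $\lambda$. Hence
$$u_w=(1-\eta)-q(1-\eta)^2,\qquad u_b=\lambda q(1-\eta)^2.$$
If both withhold their invitations, their total utility falls to $1-\eta$.

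### 3.1 Comparison with IDM and FDM

In the same example, $j$ has no cut-point. Both IDM and FDM sell to $j$ at price 1 and give $w$ and $b$ nothing. If the cut set $\{w,b\}$ blocks $j$, then $w$ wins for free and the pair gains 1. So neither mechanism is 2-block-proof. Table 1 summarizes the differences, using the results of the next section.

| | IDM and FDM | RBM |
|---|---|---|
| Can pay rewards when there are no cut-points | no | yes |
| $t$-block-proof for a given $t\ge2$ | no | yes |
| Revenue on every network is at least | $v^{(2)}_{r_s}$ | $(1-\eta)^2v^{(2)}_{r_s}-\varepsilon v^{(2)}$ |

*Table 1: RBM gives up some worst-case revenue to prevent blocking. Section 5 shows that some sacrifice is necessary.*

## 4 Properties of RBM

We first consider single buyers, then coalitions, and then the seller.

**Theorem 1.** *RBM is IR and IC for every outcome of its random draws.*

*Proof.* Fix the draws.

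- An idle buyer has utility zero whatever she does.
- A bidder's action does not affect $S(B)$. She is either excluded or takes part in a second-price auction.
- A broker's bid is unused, and $\rho(B-i)$ does not depend on her action. The price $\rho(B)$ is at least $\rho(B-i)$ and is nondecreasing in her invitations. ∎

For a set $S$ of bidders, let $W(S)=v^{(1)}_S$ and $m_k(S)=W(S)-W(S-k)$. A truthful bidder $k\in S$ has utility $m_k(S)$ in the second-price auction among $S$. The price is $\mathrm{pr}(S)=W(S)-\sum_{k\in S}m_k(S)$.

**Lemma 1.** *If $S'\subseteq S$, then $m_k(S')\ge m_k(S)$ for every $k\in S'$, and*
$$\sum_{k\in S'}\big(m_k(S')-m_k(S)\big)\le \mathrm{pr}(S)-\mathrm{pr}(S').$$

*Proof.* The first claim is the submodularity of $W$. In the second, the right side minus the left side equals
$$W(S)-W(S')-\sum_{k\in S\setminus S'}m_k(S).$$
Add the members of $S\setminus S'$ to $S'$ one at a time. By submodularity, adding $k$ raises $W$ by at least $m_k(S)$, so this expression is nonnegative. ∎

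**Theorem 2.** *RBM is $t$-block-proof.*

*Proof.* Fix $\sigma$ and a coalition $T$ of at most $t$ buyers who bid truthfully. Start from arbitrary invitations and let one member $i\in T$ delete some of hers. We show that the expected utility of $T$ does not rise. Applying this to the members in turn proves the theorem.

Use primes for quantities after the deletion, and let $\Delta(B)=\rho(B)-\rho'(B)\ge0$. If $i\notin B$, then $S(B)=S'(B)$ and $\Delta(B)=0$. The deletion has three effects.

- **Buyer $i$** loses exactly $\lambda\Delta(B)$. If she is a broker, this holds because $\rho(B-i)=\rho'(B-i)$. Otherwise nothing changes.
- **The other bidders in $T$** gain at most $\Delta(B)$ in total. Those outside $S'(B)$ gain nothing, and Lemma 1 bounds the gains of those in $S'(B)$.
- **Another broker $k\in T$** gains $\lambda\big(\Delta(B-k)-\Delta(B)\big)\le\lambda\Delta(B-k)$.

Removing $k$ from $B$ while keeping the same bidders is the same as making $k$ idle. Since roles are independent,
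$$\mathbb E\big[\mathbf 1_{k\in B}\,\Delta(B-k)\big]=\frac q{\eta-q}\,\mathbb E\big[\mathbf 1_{k\text{ idle}}\,\Delta(B)\big]\le\frac q{\eta-q}\,\mathbb E\Delta(B).$$
The coalition's expected gain is therefore at most $\mathbb E\Delta(B)$ times
$$1-\lambda+\lambda\frac{(t-1)q}{\eta-q}=1-\lambda\,\frac{\eta-tq}{\eta-q}=1-\frac{\eta}{\eta-q}<0.\qquad∎$$

Next we compute the revenue exactly. For a fixed action profile, let $R(\sigma)=\mathbb E[\rho(B)\mid\sigma]$, which is a polynomial in $\sigma$.

**Theorem 3.** *For every network and action profile, RBM satisfies*
$$\mathrm{Rev}=(1+\varepsilon)R(\sigma_0)-\varepsilon R(\tfrac12)\ \ge\ (1-\eta)^2v^{(2)}_{r_s}-\varepsilon v^{(2)}.\tag{4}$$
*In particular, it has deficit at most $\varepsilon$. If the buyers are truthful and the network is $(p,\delta)$-connected with $p\le\varepsilon\eta/(7t)$, then*
$$\mathrm{SW}\ge(1-\eta-\delta)\,v^{(1)},\qquad \mathrm{Rev}\ge(1-4\eta-4\delta)\,v^{(2)}.$$

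*Proof.* The law of the bidder set does not depend on $\sigma$. Given that set, each remaining buyer is a broker independently with probability $\sigma/t$. By (1), the expected total reward given $\sigma$ is $\lambda\sigma R'(\sigma)$. By (2), $-g'\lambda\sigma=g$. Hence
$$\mathrm{Rev}=\int_{\sigma_0}^{1/2}(-g')\,(R-\lambda\sigma R')\,d\sigma=-\int_{\sigma_0}^{1/2}(gR)'\,d\sigma=(1+\varepsilon)R(\sigma_0)-\varepsilon R(\tfrac12).$$
We always have $R(\frac12)\le v^{(2)}$. If $|r_s|\ge2$, the two highest-bidding neighbours of the seller are both in $S(B)$ with probability $(1-\eta)^2$. Otherwise $v^{(2)}_{r_s}=0$. This gives (4).

For the second part, (3) gives $q\ge p$ for every possible $\sigma$. So each buyer lies in $S(B)$ with probability at least $1-\eta-\delta$. Applying this to a buyer with the highest valuation gives the welfare bound. Applying it to the top two gives $R(\sigma_0)\ge(1-2\eta-2\delta)v^{(2)}$. The identity in (4) then yields $\mathrm{Rev}\ge\big(1-2(1+\varepsilon)(\eta+\delta)\big)v^{(2)}$, and $\varepsilon\le1$. ∎

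If the seller has at least two neighbours and bids are confined to a known interval $[\ell,h]$ with $\ell>0$, then (4) shows that choosing $\varepsilon=(1-\eta)^2\ell/h$ removes the expected deficit altogether.

We now identify who is rewarded. Following [15], a *cut set* of an informed buyer $j$ is a set of buyers that meets every invitation path from $s$ to $j$. A *critical ancestor* of $j$ is a member of an inclusion-minimal cut set of $j$.

**Theorem 4.** *Suppose that $|r_s|\ge2$ and all bids are positive. A buyer has a positive expected reward in RBM if and only if she is a critical ancestor of another informed buyer.*

*Proof.* If broker $i$ is rewarded, some bidder $j$ is reachable through $B$ but not through $B-i$. Then $N\setminus((B-i)\cup\{j\})$ is a cut set of $j$ that ceases to be one when $i$ is removed. Every minimal cut set inside it therefore contains $i$.

Conversely, let $D\ni i$ be a minimal cut set of $j\ne i$. Take a shortest path from $s$ to $j$ that avoids $D-i$. It passes through $i$, and only its first buyer is in $r_s$. Choose $w\in r_s$ off this path. With positive probability, the brokers are exactly the interior vertices of the path and the bidders are exactly $j$ and $w$. Then $i$ receives $\lambda\min\{v_j',v_w'\}>0$. ∎

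So RBM rewards the kind of buyer singled out in [15], including the critical ancestors of buyers who only set the price.

**Remark (multiple items).** Lemma 1 uses only submodularity. Suppose several items are sold, and true and reported valuations are monotone, normalized and satisfy gross substitutes. The optimal welfare $W(S)$ is then submodular in the buyer set $S$ [1]. Run VCG among $S(B)$ and let $\rho(B)$ be its revenue, which is nonnegative and monotone by Lemma 1. The proofs of Theorems 1 and 2 and of the identity in (4) apply unchanged. The expected deficit is thus at most $\varepsilon$ times the VCG revenue among all informed buyers. The welfare bound also holds, since each member of $S(B)$ could be given her bundle from an optimal allocation.

## 5 Limits of Block-Proof Mechanisms

We return to a single item. This section applies to all randomized mechanisms and uses the full valuation range $[0,\infty)$. We first prove a bound for an arbitrary network component and then choose the component.

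A *gadget* $H$ is a connected network containing $s$ and a *target* buyer $j$. Its other buyers are partitioned into a set $I$ of *groups*, each of size at most $t-1$. A set $X\subseteq I$ *connects* if, under full invitations, $j$ is reachable through the union of the groups in $X$. We require that no $X$ with $|X|\le1$ connects. An *$H$-network* consists of copies of $H$ sharing only $s$, together with some leaves adjacent to $s$.

Let $f_X(x)$ be the probability that a random subset of $X$ connects, when each group is kept independently with probability $x$. Since $f_X(x)=O(x^2)$, we may define
$$\Phi(X)=\int_0^1\frac{f_X(x)}{x^2}\,dx.$$
If $X$ does not connect, then $\Phi(X)=0$. If it does, (1) gives $\sum_{i\in X}(f_X-f_{X-i})=xf_X'$. Dividing by $x^2$ and integrating by parts gives $\sum_{i\in X}(\Phi(X)-\Phi(X-i))=1+\Phi(X)$, that is,
$$(|X|-1)\,\Phi(X)=\sum_{i\in X}\Phi(X-i)+1.\tag{5}$$

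**Theorem 5.** *Let $t\ge2$ and $\varepsilon\ge0$, and let $H$ be a gadget. Consider an IR, IC and $t$-block-proof mechanism with deficit at most $\varepsilon$.*

*(a) If $\mathrm{Rev}\ge\alpha v^{(2)}$ at all truthful profiles on all $H$-networks, then $\alpha\le\varepsilon\Phi(I)$.*

*(b) If $\mathrm{SW}\ge\alpha v^{(1)}$ at all these profiles, then $\alpha\le\frac12+\sqrt{\varepsilon\Phi(I)}$.*

The idea is that every group must be paid at least the harm its invitations do to a strong bidder $w$. We find a scale of valuations at which the seller can finance these payments only from that harm and from the permitted deficit.

*Proof.* Consider a truthful buyer and vary only her valuation $z$. By Myerson's lemma [11], IC implies that $\pi(z)$ is nondecreasing and that $u(z)=u(0)+\int_0^z\pi$. By IR, $u(0)\ge0$. Let $A=\lim_{z\to\infty}\pi(z)$. Since $P(z)=z\pi(z)-u(z)$, for every $\gamma\in(0,1)$ we have
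$$u(z)/z\to A,\qquad P(z)/z\to0,\qquad P(z)\le Az-u(z),\tag{6}$$
$$P(z)\le z\big(\pi(z)-\pi(\gamma z)\big)+\gamma z.\tag{7}$$

Fix $\gamma\in(0,1)$ and put $K=\lceil2^{|I|}/\gamma\rceil$ and $C=\lceil\gamma^{-K-1}\rceil$. Take $C$ copies of $H$ and one leaf $w$. All buyers other than $w$ and the targets have valuation zero, and everyone bids truthfully. The targets invite all their neighbours. A group is *on* if its members invite all their neighbours, and *off* if they invite nobody.

We choose the targets' valuations in stages $c=1,\dots,C$. At stage $c$, all groups in earlier copies are on, and their targets have fixed valuations with sum $Y$. All groups in later copies are off. Let $(X,y,z)$ be the profile in which exactly the groups $X$ of copy $c$ are on, its target $j$ has valuation $y$, and $w$ has valuation $z$. Let $A(X,y)=\lim_{z\to\infty}\pi_w(X,y,z)$. If $X$ does not connect, then $j$ is uninformed and nothing depends on $y$.

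**Step 1: two inequalities.** Let $U_i\ge0$ be the total utility of group $i$ in copy $c$. For $i\in X$, apply block-proofness to this group together with $w$, and apply IR after the group turns off. This gives
$$u_w(X-i,y,z)-u_w(X,y,z)\le U_i(X,y,z).\tag{8}$$
A buyer with valuation zero pays the negative of her utility, and the earlier targets pay at most $Y$ in total. So at every profile $(X,y,z)$,
$$-\varepsilon v^{(2)}\le\mathrm{Rev}\le P_w+P_j+Y-\sum_{i\in X}U_i.\tag{9}$$
Let $z\to\infty$ with $y$ fixed. Then $P_w=o(z)$, $P_j\le y$ and $v^{(2)}\le y+Y$, so (9) gives $U_i=o(z)$. Dividing (8) by $z$ yields
$$A(X-i,y)\le A(X,y).\tag{10}$$

**Step 2: choosing a scale.** At stage $c$, use (6) to choose $z>0$ so large that, for all $y\ge\gamma^Kz$:

- (i) $Y\le\gamma y$;
- (ii) $A(X,y)z-u_w(X,y,z)\le\gamma y$ for every $X$ that does not connect;
- (iii) $P_j(I,y,0)\le\gamma y$.

With this $z$, the sum
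$$\sum_{k=1}^K\sum_{X\subseteq I}\Big(\pi_j(X,\gamma^kz,z)-\pi_j(X,\gamma^{k+1}z,z)\Big)$$
has nonnegative terms and telescopes to at most $2^{|I|}$. So for some $k$ the inner sum is at most $\gamma$. Set $y=\gamma^kz$. By (7),

- (iv) $P_j(X,y,z)\le2\gamma y$ for every $X\subseteq I$.

Fix this $y$ as the valuation of target $c$ for all later stages, and let $A_c=A(I,y)$. Let $A_0$ be $A(\emptyset,y)$ at stage 1. At stage $c$ we have $A(\emptyset,y)=A_{c-1}$, so (10) gives
$$A_{c-1}\le A(X,y)\le A_c\quad\text{for all }X\subseteq I.$$
All these numbers lie in $[0,1]$, so some stage has $A_c-A_{c-1}\le1/C$. From now on, fix that stage and its $y$ and $z$. Note that $z/C\le\gamma y$.

**Step 3: bounding the harm.** Let
$$D(X)=\frac{A_cz-u_w(X,y,z)}{y}.$$
By (6), $P_w(X,y,z)\le D(X)\,y$. If $X$ does not connect, then (ii) and the choice of stage give $D(X)\le2\gamma$.

If $X$ connects, then $|X|\ge2$ and $v^{(2)}=y$. Sum (8) over $i\in X$ and use (9), (i) and (iv) to obtain
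$$\sum_{i\in X}\big(D(X)-D(X-i)\big)\le D(X)+\varepsilon+3\gamma.\tag{11}$$
We claim that for all $X\subseteq I$,
$$D(X)\le2\gamma+(\varepsilon+5\gamma)\,\Phi(X).\tag{12}$$
This holds when $X$ does not connect. Otherwise, (11) and induction on $|X|$ give
$$(|X|-1)D(X)\le\sum_{i\in X}D(X-i)+\varepsilon+3\gamma\le2\gamma(|X|-1)+(\varepsilon+5\gamma)\Big(\sum_{i\in X}\Phi(X-i)+1\Big),$$
and (12) follows from (5).

**Step 4: revenue.** For every $\zeta\ge0$, the mechanism cannot distinguish $(I,y,\zeta)$ from a truthful profile on an $H$-network with $c$ copies, because the seller's neighbours in the later copies appear as leaves. At $(I,y,z)$, inequality (9) together with (i) and (iv) gives $\mathrm{Rev}\le(D(I)+3\gamma)y$. Under the hypothesis of (a), therefore,
$$\alpha\le5\gamma+(\varepsilon+5\gamma)\Phi(I).$$
Letting $\gamma\to0$ proves (a).

**Step 5: welfare.** Assume the hypothesis of (b). Letting the valuation of $w$ tend to infinity shows that $\alpha\le A_c\le1$. At $(I,y,0)$ we have $P_w=-u_w$ and $v^{(2)}\le Y$. So (9), (i) and (iii) give $u_w(I,y,0)\le(2+\varepsilon)\gamma y$. By (12),
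$$\int_0^z\big(A_c-\pi_w(I,y,\zeta)\big)\,d\zeta=D(I)\,y+u_w(I,y,0)\le\kappa^2y,$$
where $\kappa=\sqrt{(4+\varepsilon)\gamma+(\varepsilon+5\gamma)\Phi(I)}$.

Suppose $\kappa<1$. The integrand is nonnegative and nonincreasing, so $\pi_w(I,y,\kappa y)\ge\alpha-\kappa$. At the profile $(I,y,\kappa y)$, the highest valuation is $y$ and the welfare is at most $y\big(1-(1-\kappa)\pi_w\big)$. Thus
$$\alpha\le1-(1-\kappa)(\alpha-\kappa)\le1-\alpha+2\kappa.$$
So $\alpha\le\frac12+\kappa$, which also holds trivially when $\kappa\ge1$. Letting $\gamma\to0$ proves (b). ∎

We now apply Theorem 5 to gadgets with a sharp percolation threshold.

**Theorem 6.** *Let $t\ge2$, $\varepsilon\ge0$ and $p,\delta\in(0,1)$, and put*
$$\beta=\frac{\varepsilon}{(1-p)^{1-t}-1}\ \le\ \frac{\varepsilon}{(t-1)p}.$$
*With unbounded valuations, no IR, IC and $t$-block-proof mechanism with deficit at most $\varepsilon$ guarantees more than a $\beta$ fraction of $v^{(2)}$ as revenue, or more than a $\frac12+\sqrt\beta$ fraction of $v^{(1)}$ as welfare, on all $(p,\delta)$-connected networks. For every $k_0$, this remains true if each buyer outside $r_s$ must also have $k_0$ internally disjoint paths from the seller.*

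*Proof.* Let $\varphi=1-(1-p)^{t-1}$. For large $k\ge k_0$, let $L=\lfloor\delta(1-\varphi)^{-k}\rfloor\ge3$. The gadget has $L$ layers, each consisting of $k$ groups of $t-1$ buyers. The seller is adjacent to the whole first layer, consecutive layers are completely joined, and the target is adjacent to the whole last layer.

Every buyer outside $r_s$ has at least $k$ internally disjoint paths from $s$. When buyers forward with probability $p$, the probability that some layer has no forwarding buyer is at most $L(1-\varphi)^k\le\delta$. So every $H$-network is $(p,\delta)$-connected.

Fix $x_0\in(0,\varphi)$. For $x\le x_0$,
$$f_I(x)=\big(1-(1-x)^k\big)^L\le(kx)^2\exp\big(-(L-2)(1-x_0)^k\big).$$
The quantity $(L-2)(1-x_0)^k$ grows exponentially in $k$. Hence the contribution of $[0,x_0]$ to $\Phi(I)$ tends to zero, while the contribution of $[x_0,1]$ is at most $1/x_0-1$. Let $k\to\infty$ and then $x_0\to\varphi$. Since $\varepsilon(1/\varphi-1)=\beta$, Theorem 5 gives both bounds. Finally, $(1-p)^{1-t}\ge1+(t-1)p$ gives the stated estimate of $\beta$. ∎

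Three cases are worth noting. With unbounded valuations, no positive fraction of the Vickrey revenue can be guaranteed:

- if no deficit is allowed (take $\varepsilon=0$), which includes every mechanism that keeps the revenue guarantee of IDM and FDM;
- if coalitions of every size must be resisted (let $t\to\infty$);
- if only the number of disjoint paths is prescribed (let $p\to1$).

Combining the mechanism with the impossibility determines the tradeoff.

**Theorem 7.** *Let $t\ge2$, $\varepsilon\ge0$, $0<\delta\le\frac1{16}$ and $0<p\le\frac1{112t}$. Let $\alpha^*$ be the supremum of the fractions of $v^{(2)}$ that an IR, IC and $t$-block-proof mechanism with deficit at most $\varepsilon$ can guarantee as revenue on all $(p,\delta)$-connected networks, with unbounded valuations. Then*
$$\frac12\min\Big\{1,\frac{\varepsilon}{112\,tp}\Big\}\ \le\ \alpha^*\ \le\ \min\Big\{1,\frac{\varepsilon}{(t-1)p}\Big\}.$$

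*Proof.* When the top two valuations are equal and positive, IR gives $\mathrm{Rev}\le v^{(2)}$. Together with Theorem 6, this proves the upper bound.

For the lower bound, let $\varepsilon'=112tp\le1$ and $\mu=\min\{1,\varepsilon/\varepsilon'\}$. With probability $\mu$, run RBM with parameters $\eta=\frac1{16}$ and $\varepsilon'$. Otherwise, do not sell. This mixture is IR, IC and $t$-block-proof, and its deficit is at most $\mu\varepsilon'\le\varepsilon$. Since $p=\varepsilon'\eta/(7t)$, Theorem 3 gives revenue at least $\frac\mu2v^{(2)}$. ∎

## 6 Conclusion

Rewards for cut sets were introduced in [15] on grounds of fairness. We have shown that suitably chosen rewards for critical ancestors stop every coalition of bounded size from profiting by blocking alone. The seller can afford these rewards when the network stays connected under sparse random forwarding. In the range of Theorem 7, the tradeoff among revenue, deficit, coalition size and forwarding probability is determined up to an absolute constant.

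Several questions remain. We do not know the exact constant, or whether the factor $\eta$ in the condition $p\le\varepsilon\eta/(7t)$ is needed. Our impossibility uses unbounded valuations, so the optimal tradeoff with a known prior or a bounded range is open. Finally, we make no claim that RBM resists false identities or coordinated bids, and it would be useful to know which such protections are compatible with block-proofness.

## References

[1] L. Ausubel and P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), 2002.

[2] H. Chen, X. Deng, Y. Wang, Y. Wu and D. Zhao. Sybil-proof diffusion auction in social networks. arXiv:2211.01984, 2022.

[3] A. Goldberg and J. Hartline. Collusion-resistant mechanisms for single-parameter agents. *SODA*, 2005.

[4] A. Goldberg, J. Hartline and A. Wright. Competitive auctions and digital goods. *SODA*, 2001.

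[5] Z. Gu, Y. Ge, Y. Zhang and D. Zhao. Fair diffusion auctions. arXiv:2410.18602, 2024.

[6] Y. Guo and D. Hao. Emerging methods of auction design in social networks. arXiv:2108.00381, 2021.

[7] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57, 1989.

[8] S. Jeong and J. Lee. The groupwise-pivotal referral auction: Core-selecting referral strategy-proof mechanism. *Games and Economic Behavior*, 143, 2024.

[9] B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.

[10] G. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10, 1974.

[11] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

[12] G. Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

[13] L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

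[14] J. Schummer. Manipulation through bribes. *Journal of Economic Theory*, 91, 2000.

[15] W. Zhang, D. Zhao and Y. Zhang. Incentivize diffusion with fair rewards. *ECAI*, 2020. arXiv:1910.09268.

[16] X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
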